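\documentclass[12pt,leqno]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\RA}{\cR^{\mathrm A}_n}
\newcommand{\RI}{\cR^{\mathrm I}_n}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\vare}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\var}{\operatorname{Var}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofstart}{\noindent{\bf Proof.} }
\newcommand{\proofend}{\hfill\mbox{$\Box$}\par\medskip}

\numberwithin{equation}{subsection}
\theoremstyle{change}\theorembodyfont{\em}
\newtheorem{Thm}{Theorem.}[subsection]
\newtheorem{Lem}[Thm]{Lemma.}
\newtheorem{Pro}[Thm]{Proposition.}
\newtheorem{Cor}[Thm]{Corollary.}
\newtheorem{Def}[Thm]{Definition.}
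\newtheorem{LemA}{Lemma.}[section]
\theorembodyfont{\rm}
\newtheorem{Rem}[Thm]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large A threshold at one third for INAR(1) models\\[1mm]
with outliers at unknown time points}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the integer-valued autoregressive model of order one when outliers
occur at a positive proportion of the time points. Their positions and sizes
are unknown, and we only assume that the sizes add up to at most $\kappa n$,
where $n$ is the sample size. For innovational outliers and Poisson, geometric
or negative binomial innovations, we prove that the offspring mean $\alpha$ can
be estimated consistently, locally uniformly and for some $\kappa>0$, if and only
if $\alpha>1/3$. Above this threshold a minimum distance estimator converges at
a polynomial rate, even if the innovation distribution is unknown. The best
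possible exponent tends to zero at the threshold. Below it the minimax risk has
the exact order $n^{-1/2}+\kappa$, even if the innovation distribution is known.
For additive outliers the order is $n^{-1/2}+\kappa$ for every $\alpha$.
\end{abstract}

\tableofcontents

\section{Introduction}

The INAR(1) model of McKenzie \cite{McK} and Al-Osh and Alzaid \cite{AloAlz}
describes a population in which each individual survives a time step with
probability $\alpha$, and independent, identically distributed numbers of
newcomers, the innovations, arrive. Only the total counts are observed. Without
contamination, the offspring mean $\alpha$ can be estimated efficiently even
when the innovation distribution is unknown, see Drost, van den Akker and Werker
\cite{DroAkkWer}.

The distinction between additive and innovational outliers goes back to Fox
\cite{Fox}. Barczy, Isp\'any, Pap, Scotto and Silva \cite{BIPSS} asked how
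outliers affect estimation in the INAR(1) model. For one or two outliers of
either type at known time points, they showed that the conditional least squares
estimator of $\alpha$ keeps its limit behaviour, while the estimators of the
sizes are inconsistent. Procedures for detecting outliers at unknown time points
were given by Silva and Pereira \cite{SilPer} and Pedeli and Fried
\cite{PedFri}. For related count models, see Fokianos and Fried \cite{FokFri}
(detection) and Kang and Lee \cite{KanLee} (robust estimation). These works do
not decide whether $\alpha$ can be recovered at all when the outliers are
unlabelled and their number is proportional to the sample size.

For independent observations this kind of question is well understood. If a fixed
proportion of the data is replaced by arbitrary values, consistency is lost, see
Chen, Gao and Ren \cite{CheGaoRen}. If these observations are only shifted by
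non-random amounts, a location parameter may remain consistently estimable, see
Carpentier, Delattre, Roquain and Verzelen \cite{CDRV} and Kotekal and Gao
\cite{KotGao}. Diakonikolas, Iakovidis, Kane and Liu \cite{DIKL} describe when
this happens in terms of the characteristic function of one observation. The
outliers of \cite{BIPSS} are also non-random shifts, but we shall see that for
them the answer depends on the dynamics.

In this paper we keep the two contamination models of \cite{BIPSS} and allow an
unknown outlier $\theta_k\geq0$ at every time point, subject to
$\theta_1+\cdots+\theta_n\leq\kappa n$. Suppose for the moment that the
innovations are Poisson, and that $\alpha$ is known to lie in an interval
$[a,b]\subset(0,1)$. For innovational outliers, the minimax risk $\RI(\kappa)$ of
estimating $\alpha$ satisfies
\[
 \begin{array}{ll}
 c\,(n^{-1/2}+\kappa)\leq\RI(\kappa)\leq C(n^{-1/2}+\kappa)
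    &\text{if $a<1/3$ and $\kappa\leq1$,}\\[1mm]
 \RI(\kappa)\leq Cn^{-\gamma}
    &\text{if $a>1/3$ and $\kappa\leq\kappa_0$,}
 \end{array}
\]
with positive constants $c,C,\gamma,\kappa_0$ (Theorems \ref{T_below} and
\ref{T_above}). Thus a sufficiently small, but fixed, level of contamination
forces no asymptotic error above $1/3$, whereas below $1/3$ every level does. The
exponent $\gamma$ cannot be better than $O(a-1/3)$ as $a\downarrow1/3$, and for
$a=1/3$ no polynomial rate is possible. For additive outliers the first line
holds for every $a$ (Theorem \ref{T_add}). The upper bounds are valid over a
nonparametric class of innovation distributions. The lower bounds are valid for
each single light-tailed distribution whose generating function has no zero in
the closed unit disc, and some such condition is needed (Corollary \ref{C_main}).

The number $1/3$ arises as follows. The generating function of a path is obtained
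from that of the arrivals by the substitution
$w_j=z_j(1-\alpha+\alpha w_{j+1})$. A small change in $\log w_{j+1}$ is passed on
to $\log w_j$ with the factor $\alpha w_{j+1}/(1-\alpha+\alpha w_{j+1})$. For
$\alpha<1/2$ the largest modulus of this factor on the unit disc is
$\alpha/(1-2\alpha)$, which equals $1$ at $\alpha=1/3$. When the recursion
contracts, a change of $\alpha$ can be compensated by outliers arriving in
branching clusters. When it expands, a change of $\alpha$ by $\delta$ is
amplified over about $\log(1/\delta)$ steps until it contradicts the boundedness
of generating functions. The main difficulty is that on such long windows the
outliers multiply the generating function by an unknown factor, which may be
exponentially small or vanish. We find an expanding configuration near which this
factor is almost constant.

Several tools are borrowed. Building two contaminations from the positive and
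negative parts of a signed measure is standard, see \cite{CheGaoRen}; we apply it
recursively to L\'evy measures. The three circles theorem was used to invert
binomial thinning by Moitra and Saks \cite{MoiSak}, see also Polyanskiy, Suresh and
Wu \cite{PolSurWu}, where the rate for a single thinning changes at $1/2$. The
penalized maximum in Lemma \ref{L_max} follows the idea of Ekeland's variational
principle \cite{Eke}, and our use of good indices resembles that of hyperbolic
times in dynamics.

Section \ref{S_model} contains the models, the estimator and the bounds common
to both types of outliers. Additive outliers are treated in Section \ref{S_add},
and innovational ones in Section \ref{S_inn}. Two auxiliary lemmas are proved in
Section \ref{S_app}.

\section{The INAR(1) model}\label{S_model}

\subsection{The model and some preliminaries}

Let $\ZZ_+=\{0,1,2,\ldots\}$ and $\NN=\{1,2,\ldots\}$. We identify a distribution
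on $\ZZ_+^\ell$ with its probability generating function (pgf), and write
$z^y=\prod_jz_j^{y_j}$, $|y|=\sum_jy_j$ and $\bone=(1,\ldots,1)$.

\begin{Def}
Let $\xi_{k,j}$, $k,j\in\NN$, be Bernoulli variables with mean $\alpha$, and let
$\vare_k$, $k\in\NN$, have pgf $B$, all of them being independent. The INAR(1)
process is given by
\[
 X_0=0,\qquad X_k=\sum_{j=1}^{X_{k-1}}\xi_{k,j}+\vare_k,\qquad k\in\NN.
\]
\end{Def}

Throughout, $0<a<b<1$, $p_0>0$ and $M<\infty$ are fixed, $\alpha\in[a,b]$, and $B$
belongs to a non-empty set $\cB$ of distributions satisfying
\begin{equation}\label{class}
 p_0\leq B(0)\leq1-p_0,\qquad \EE\vare_1\leq M .
\end{equation}
The set $\cB$ may contain a single distribution or all of these. We call $B$
\emph{regular} if it is holomorphic and has no zero in a neighbourhood of the
closed unit disc. Poisson, geometric and negative binomial distributions are
regular. The letters $c$ and $C$ denote positive constants which may change from
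line to line. They may depend on $a,b,p_0,M$ and on a distribution that has been
fixed, but never on $n$, $\kappa$ or the outliers.

Let $A_\alpha(s):=1-\alpha+\alpha s$. For $z_1,\ldots,z_\ell,s$ in the closed unit
disc put
\begin{equation}\label{rec}
 w_{\ell+1}:=s,\qquad w_j:=z_jA_\alpha(w_{j+1}),\quad j=\ell,\ldots,1 .
\end{equation}
Repeated use of
$\EE(w^{X_k}\,|\,X_0,\ldots,X_{k-1})=A_\alpha(w)^{X_{k-1}}B(w)$ gives
\begin{equation}\label{pgf}
 \EE\big[z_1^{X_1}\cdots z_\ell^{X_\ell}A_\alpha(s)^{X_\ell}\big]
  =\prod_{j=1}^\ell B(w_j).
\end{equation}
For $s=1$ we write $W_\alpha(z):=(w_1,\ldots,w_\ell)$. Each coordinate of
$W_\alpha(z)$ is a pgf in $z$.

We record some consequences of \eqref{class}. We have $\EE X_k\leq M/(1-b)$ and
\begin{equation}\label{zero}
 \PP(X_k=0)=\prod_{j=0}^{k-1}B(1-\alpha^j)
  \geq\prod_{j=0}^\infty\max(p_0,1-Mb^j)>0 .
\end{equation}
By Markov's inequality, there is an integer $y_*=y_*(B)$ such that
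\begin{equation}\label{atom}
 1\leq y_*\leq 2M/p_0,\qquad \PP(\vare_1=y_*)\geq p_0^2/(4M).
\end{equation}

\subsection{Outliers at unknown time points}

\begin{Def}
Let $\theta=(\theta_1,\ldots,\theta_n)\in\ZZ_+^n$ be non-random, and let $Y_0=0$.
In the models with additive and with innovational outliers, respectively, the
observations are
\[
 Y_k=X_k+\theta_k\qquad\text{and}\qquad
 Y_k=\sum_{j=1}^{Y_{k-1}}\xi_{k,j}+\vare_k+\theta_k,\qquad k=1,\ldots,n.
\]
Given $\kappa\in[0,1]$, a triple $(\alpha,B,\theta)$ is called admissible if
$\alpha\in[a,b]$, $B\in\cB$ and $|\theta|\leq\kappa n$. The minimax risk is
\[
 \cR_n(\kappa):=\inf_{\widehat\alpha}\
  \sup_{(\alpha,B,\theta)\ \mathrm{admissible}}
  \EE\,\big|\widehat\alpha(Y_1,\ldots,Y_n)-\alpha\big| .
\]
It is denoted by $\RA(\kappa)$ in the first model and by $\RI(\kappa)$ in the second.
\end{Def}

By conditioning, upper bounds for $\cR_n(\kappa)$ also cover random outliers with
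$|\theta|\leq\kappa n$ and any serial dependence, if they are independent of the
variables $\xi_{k,j}$ and $\vare_k$.

As in \cite[Proposition 4.1.1]{BIPSS}, in the innovational model $Y_k=X_k+Z_k$,
where $Z_k$ counts the survivors among the extra individuals, and
$\EE Z_k=\sum_{j\leq k}\alpha^{k-j}\theta_j$. Hence in both models
\begin{equation}\label{couple}
 \sum_{k=1}^n\PP(Y_k\ne X_k)\leq\frac{\kappa n}{1-b}.
\end{equation}

All our lower bounds come from the following form of Le Cam's method.

\begin{Lem}\label{L_two}
Let $\alpha,\beta\in[a,b]$ and $B\in\cB$. Draw $\theta$ from two prior
distributions, each with $\EE|\theta|\leq\kappa n/8$. Let $Q$ be the law of the
sample under $(\alpha,B)$ and the first prior, and $\wt Q$ its law under
$(\beta,B)$ and the second. If their total variation distance is at most $1/4$,
then $\cR_n(\kappa)\geq|\alpha-\beta|/8$.
\end{Lem}

\proofstart
Let $\delta=|\alpha-\beta|$. Every estimator satisfies
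\[
 Q(|\widehat\alpha-\alpha|\geq\delta/2)
 +\wt Q(|\widehat\alpha-\beta|\geq\delta/2)\geq3/4 .
\]
By Markov's inequality, inadmissible values of $\theta$ contribute at most $1/4$
to the left side. So for some admissible triple the error is at least $\delta/2$
with probability at least $1/4$.
\proofend

\subsection{Estimation of the mean of the offspring distribution}

Let $n\geq4$, $1\leq L\leq n/2$ and $N:=n-L+1$. For a word
$y\in\ZZ_+^{\ell+1}$, $0\leq\ell\leq L$, put
\[
 \widehat p(y):=\frac1N\,\#\{0\leq i<N:(Y_i,\ldots,Y_{i+\ell})=y\},
 \qquad p(y):=\EE\widehat p(y).
\]
Let $\|\cdot\|_\infty$ be the supremum over all these words. Choose an admissible
triple whose function $p$ minimizes $\|p-\widehat p\|_\infty$ up to an error $1/n$.
Its first component is our estimator.

To compare two admissible triples $(\alpha,B,\theta)$ and
$(\beta,\wt B,\wt\theta)$, with functions $p$ and $\wt p$, we write
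\[
 \delta:=|\alpha-\beta|,\qquad \eta:=\|p-\wt p\,\|_\infty .
\]
For the true and the chosen triple, $\eta\leq2\|\widehat p-p\|_\infty+1/n$, and
Lemma \ref{L_var} gives
\begin{equation}\label{eta}
 \EE\eta\leq C(L^3/n)^{1/2}.
\end{equation}
Upper bounds for the risk thus reduce to deterministic bounds for $\delta$ in
terms of $\eta$. The first one uses only words of length one and two.

\begin{Pro}\label{P_crude}
In both models, any two admissible triples satisfy
\begin{equation}\label{crude}
 p(0)\geq c-C\kappa,\qquad \delta\leq C(\eta+\kappa),
\end{equation}
and $cn^{-1/2}\leq\cR_n(\kappa)\leq C(n^{-1/2}+\kappa)$ for all $n\in\NN$.
\end{Pro}

\proofstart
Let $p^X$ be the function $p$ for $\theta=0$. By \eqref{couple},
$|p(y)-p^X(y)|\leq C\kappa$ for words of length at most two. By \eqref{zero},
$p^X(0)\geq c$. Also $p^X(1)\geq c$, because $X_k=1$ whenever $X_{k-2}=0$,
$\vare_{k-1}=y_*$, exactly one of these individuals survives, and $\vare_k=0$. Since
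\[
 p^X(0,0)=B(0)p^X(0),\qquad p^X(1,0)=(1-\alpha)B(0)p^X(1),
\]
$\alpha$ is a Lipschitz function of these four numbers. This proves \eqref{crude},
and \eqref{eta} with $L=1$ gives the upper bound for the risk.

For $\theta=0$ and a fixed $B$, the chain rule bounds the Kullback--Leibler
divergence between the laws of the sample under $\alpha$ and $\beta$ by
$C\delta^2\sum_{k<n}\EE X_k\leq C\delta^2n$. Pinsker's inequality and Lemma
\ref{L_two} with $\delta=cn^{-1/2}$ give the lower bound.
\proofend

\section{The INAR(1) model with additive outliers}\label{S_add}

\subsection{Some preliminaries on power series}

For $\lambda\geq1$ and a real power series $f=\sum_\nu f_\nu u^\nu$ in $n$
variables, let $\|f\|_\lambda:=\sum_\nu|f_\nu|\lambda^{|\nu|}$. The series of
finite norm form a Banach algebra. For two pgfs, $\|f-g\|_1$ is twice their total
variation distance. If $\lambda>1$, $\|f\|_\lambda<\infty$ and $f(\bone)=0$, put
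\begin{equation}\label{split}
 f^\pm:=\sum_{\nu\ne0}\max(\pm f_\nu,0)\,(u^\nu-1).
\end{equation}
Then $f=f^+-f^-$ and $\|f^\pm\|_\lambda\leq2\|f\|_\lambda$. Moreover, $\exp f^\pm$
is the pgf of a compound Poisson vector, and the expected sum of its coordinates
is at most $\sum_\nu|\nu||f_\nu|\leq C(\lambda)\|f\|_\lambda$. If $B$ is regular,
$\log B$ denotes the branch which is real on $[0,1]$. It is Lipschitz on any ball
around $0$ in the algebra whose radius is less than its radius of convergence.

\subsection{The minimax risk}

Additive outliers can hide a change of $\alpha$ of order $\kappa$, wherever $\alpha$
lies.

\begin{Thm}\label{T_add}
If $\cB$ contains a regular distribution, then
\[
 c\,(n^{-1/2}+\kappa)\leq\RA(\kappa)\leq C(n^{-1/2}+\kappa),
 \qquad n\in\NN,\quad\kappa\in[0,1].
\]
\end{Thm}

\proofstart
By Proposition \ref{P_crude}, we need only prove $\RA(\kappa)\geq c\kappa$. Let $B$
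be regular. Choose $\lambda\in(1,1/b)$ such that
$\lambda_1:=\lambda(1-b)/(1-b\lambda)$ is less than the radius of convergence of
$\log B$. Let $w=W_\alpha(z)$ and $\wt w=W_\beta(z)$, with $\ell=n$. Since
$\lambda A_b(\lambda_1)=\lambda_1$, backward induction in \eqref{rec} gives
$\|w_k\|_\lambda,\|\wt w_k\|_\lambda\leq\lambda_1$ and
\[
 \|w_k-\wt w_k\|_\lambda\leq b\lambda\|w_{k+1}-\wt w_{k+1}\|_\lambda
   +\lambda(1+\lambda_1)\delta .
\]
Hence $g:=\sum_k(\log B(w_k)-\log B(\wt w_k))$ satisfies
$\|g\|_\lambda\leq Cn\delta$ and $g(\bone)=0$. We have
\[
 e^{g^-(z)}\prod_{k=1}^nB(w_k)=e^{g^+(z)}\prod_{k=1}^nB(\wt w_k).
\]
By \eqref{pgf}, the two sides are the pgfs of the sample under $\alpha$ with the
prior $e^{g^-}$, and under $\beta$ with the prior $e^{g^+}$. Apply Lemma
\ref{L_two} with $\delta=c\kappa$.
\proofend

\section{The INAR(1) model with innovational outliers}\label{S_inn}

\subsection{Generating functions}

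In the innovational model the number of arrivals at time $k$ has pgf
$B(s)s^{\theta_k}$. As in \eqref{pgf}, if $\theta$ is drawn from a prior with pgf
$G$, then $(Y_1,\ldots,Y_n)$ has pgf
\begin{equation}\label{full}
 G(w)\prod_{k=1}^nB(w_k),\qquad w=W_\alpha(z).
\end{equation}
For non-random $\theta$ and $\ell\leq L$, the Markov property gives
\begin{equation}\label{window}
 \sum_{y\in\ZZ_+^\ell}p(0,y)z^y=\Phi(W_\alpha(z)),\qquad |z_j|\leq1,
\end{equation}
where
\begin{equation}\label{Phi}
 \Phi(u):=\Theta(u)\prod_{j=1}^\ell B(u_j),\qquad
 \Theta(u):=\frac1N\sum_{i=0}^{N-1}\PP(Y_i=0)\prod_{j=1}^\ell u_j^{\theta_{i+j}}.
\end{equation}
Both $\Phi$ and $\Theta$ are holomorphic and bounded by $1$ in the unit polydisc.
We write $\wt\Phi$ for the function $\Phi$ of a second triple.

\subsection{Lower bounds, offspring mean below or near one third}

The first main result rules out consistency below $1/3$ and limits the rate of
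convergence just above $1/3$.

\begin{Thm}\label{T_below}
Suppose that $\cB$ contains a regular distribution, and let $n\in\NN$,
$\kappa\in[0,1]$.
\begin{enumerate}
\item[\upshape(i)] If $a<1/3$, then
 $c\,(n^{-1/2}+\kappa)\leq\RI(\kappa)\leq C(n^{-1/2}+\kappa)$.
\item[\upshape(ii)] If $1/3\leq a<1/2$ and $\gamma>2\log_2\frac a{1-2a}$, then
 $\RI(\kappa)\geq c(\gamma)\,\kappa\,n^{-\gamma}$ with $c(\gamma)>0$.
 For $a=1/3$ this applies to every $\gamma>0$.
\end{enumerate}
\end{Thm}

\proofstart
Let $B\in\cB$ be regular, let $\alpha=a<1/2$, and fix $\varrho>a/(1-2a)$.
Constants may depend on $\varrho$. Put $\ell:=\lceil\log_2(2n)\rceil$ and
$\Lambda:=\sum_{i=0}^{\ell-1}\varrho^i$. We show that
\begin{equation}\label{goal}
 \RI(\kappa)\geq c\kappa\Lambda^{-2}.
\end{equation}
With $\varrho<1$ this gives (i), by Proposition \ref{P_crude}. With
$\varrho=2^{\gamma/2}$ it gives (ii). Let $\beta=\alpha+\delta$, where
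$\delta=c_0\kappa\Lambda^{-2}$ and $c_0$ is a sufficiently small constant. Thus
$\delta\leq\Lambda\delta\leq\Lambda^2\delta\leq c_0$.

\smallskip\noindent{\sl Step 1: a recursion for power series.}
Let $\mu(s):=\alpha s/A_\alpha(s)$. Choose $\lambda>1$, smaller than
$(1-\alpha)/\alpha$ and than the radius of convergence of $\log B$, such that
\[
 \|\mu\|_\lambda=\frac{\alpha\lambda}{1-\alpha-\alpha\lambda}\leq\varrho .
\]
The function
\[
 f(s,x,y):=\log A_\alpha(se^{-x})-\log A_\beta(se^{-y})-\mu(s)(y-x)
\]
is holomorphic in $(s,x,y,\delta)$ near the closed polydisc $|s|\leq\lambda$,
$|x|,|y|,|\delta|\leq c$. Each term of its Taylor series is divisible by $\delta$,
$x^2$ or $y^2$. So for series $x,y$ of small norm in the variables
$u_1,\ldots,u_n$,
\begin{equation}\label{remainder}
 \|f(u_k,x,y)\|_\lambda\leq C_0(\delta+\|x\|_\lambda^2+\|y\|_\lambda^2).
\end{equation}
Using the notation \eqref{split}, define for $k=n,n-1,\ldots,1$
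\[
 h_k:=\sum_{j=k+1}^{\min(k+\ell,n)}\mu(u_{k+1})\cdots\mu(u_{j-1})f_j,
 \qquad f_k:=f(u_k,h_k^-,h_k^+).
\]
Empty sums are $0$ and empty products are $1$. By backward induction, $h_k$ depends
only on $u_{k+1},\ldots,u_n$, we have $h_k(\bone)=f_k(\bone)=0$, and
\begin{equation}\label{hbound}
 \|h_k\|_\lambda\leq2C_0\Lambda\delta,\qquad\|f_k\|_\lambda\leq2C_0\delta .
\end{equation}
Indeed, the second bound for all $j>k$ gives the first one for $k$. Then
\eqref{remainder} gives
$\|f_k\|_\lambda\leq C_0(\delta+32C_0^2\Lambda^2\delta^2)\leq2C_0\delta$.

For $k<n$ we have $f_{k+1}+\mu(u_{k+1})h_{k+1}=h_k+e_k$, where
\[
 e_k:=\mu(u_{k+1})\cdots\mu(u_{k+\ell})f_{k+\ell+1}\quad\text{if }k+\ell<n,
 \qquad e_k:=0\quad\text{otherwise}.
\]
By the definition of $f$, this means that
\begin{equation}\label{hrec}
 h_k+e_k=\log A_\alpha\big(u_{k+1}e^{-h_{k+1}^-}\big)
        -\log A_\beta\big(u_{k+1}e^{-h_{k+1}^+}\big).
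\end{equation}

\smallskip\noindent{\sl Step 2: the priors.}
Define, again backwards,
\[
 U_k^\pm(w):=w_k\exp h_k^\pm\big(U_{k+1}^\pm(w),\ldots,U_n^\pm(w)\big).
\]
This is the pgf of a cluster consisting of one arrival at time $k$ and a compound
Poisson family of independent clusters started later. By \eqref{hbound} the
expected size of this family is at most $C\Lambda\delta\leq1/2$, so each cluster
has expected size at most $2$. Next put
\[
 g:=\sum_{k=1}^n\Big(\log B\big(u_ke^{-h_k^-}\big)-\log B\big(u_ke^{-h_k^+}\big)\Big).
\]
Then $g(\bone)=0$ and $\|g\|_\lambda\leq Cn\Lambda\delta$. Hence
$G^\pm(w):=\exp g^\pm(U^\pm(w))$ are priors with
$\EE|\theta|\leq Cn\Lambda\delta\leq\kappa n/8$. We use $G^-$ with $\alpha$, and
$G^+$ with $\beta$.

\smallskip\noindent{\sl Step 3: the laws of the sample.}
From now on
\[
 w=W_\alpha(z),\qquad\wt w=W_\beta(z),\qquad u=U^-(w),\qquad\wt u=U^+(\wt w)
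\]
are series in $z$. Their coordinates are pgfs, so any series $\phi$ satisfies
\begin{equation}\label{subst}
 \|\phi(u)\|_1\leq\|\phi\|_\lambda,\qquad
 \|\phi(u)-\phi(\wt u)\|_1\leq C\|\phi\|_\lambda\max_j\|u_j-\wt u_j\|_1 .
\end{equation}
The errors $e_k$ are exponentially small after this substitution. Indeed, by
\eqref{rec},
\[
 \mu(w_{k+1})\cdots\mu(w_{k+\ell})
  =\alpha^\ell z_{k+1}\cdots z_{k+\ell-1}\frac{w_{k+\ell}}{A_\alpha(w_{k+1})},
\]
whose norm $\|\cdot\|_1$ is at most $\alpha^\ell/(1-2\alpha)$. Since
$w_j=u_je^{-h_j^-(u)}$, we have
\[
 \mu(u_j)=\mu(w_j)\cdot e^{h_j^-(u)}\big(1+\mu(u_j)(e^{-h_j^-(u)}-1)\big),
\]
and the factor after $\mu(w_j)$ has norm at most $1+C\Lambda\delta\leq1/(2\alpha)$.
Therefore
\[
 \|e_k(u)\|_1\leq C\delta2^{-\ell}\leq C\delta/n .
\]

Put $v_k:=u_ke^{-h_k^+(u)}=w_ke^{-h_k(u)}$, so that $\|v_k\|_1\leq\lambda$. By
\eqref{rec} and \eqref{hrec},
\[
 v_n=z_n,\qquad v_k=z_kA_\beta(v_{k+1})\exp e_k(u),\quad k<n.
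\]
Hence $\|v_k-\wt w_k\|_1\leq\beta\|v_{k+1}-\wt w_{k+1}\|_1+C\delta/n$, and so
$\max_k\|v_k-\wt w_k\|_1\leq C\delta/n$. Comparing $u_k=v_ke^{h_k^+(u)}$ with
$\wt u_k=\wt w_ke^{h_k^+(\wt u)}$ by means of \eqref{subst}, we get
\[
 \max_k\|u_k-\wt u_k\|_1\leq C\delta/n+C\Lambda\delta\max_k\|u_k-\wt u_k\|_1 .
\]
Thus the left side is at most $C\delta/n$, too. By \eqref{full} and the definition
of $g$, the two pgfs of the sample are
\begin{align*}
 F&=\exp\Big(\sum_k\log B(w_k)+g^-(u)\Big)
   =\exp\Big(\sum_k\log B(v_k)+g^+(u)\Big),\\
 \wt F&=\exp\Big(\sum_k\log B(\wt w_k)+g^+(\wt u)\Big).
\end{align*}
The last two exponents differ by at most $C\delta$ in $\|\cdot\|_1$. As
$\|\wt F\|_1=1$, we obtain $\|F-\wt F\|_1\leq e^{C\delta}-1\leq1/2$. Lemma
\ref{L_two} yields \eqref{goal}.
\proofend

\begin{Rem}
If $a<1/3$ and $\varrho<1$, then $\Lambda$ is bounded for all $\ell$, and we may take
$\ell=n$. Then every $e_k$ vanishes and $F=\wt F$. So two offspring means at distance
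$c\kappa$ produce exactly the same distribution of the sample, for every $n$.
\proofend
\end{Rem}

\subsection{Consistent estimation, offspring mean above one third}\label{SS_above}

The second main result needs no condition on the innovations beyond \eqref{class}.

\begin{Thm}\label{T_above}
If $a>1/3$, then there are $\kappa_0,\gamma,C>0$, depending only on $a,b,p_0,M$,
such that
\[
 \RI(\kappa)\leq Cn^{-\gamma},\qquad n\in\NN,\quad\kappa\in[0,\kappa_0].
\]
For $n\geq4$ this bound holds for the minimum distance estimator with
$L=\lceil\log n\rceil$.
\end{Thm}

We deduce it from the following separation inequality.

\begin{Pro}\label{P_sep}
If $a>1/3$, then there are $\kappa_0,\delta_0>0$ and $K\geq1$ with the following
property. If $\kappa\leq\kappa_0$, and two admissible triples satisfy
$0<\delta\leq\delta_0$ and $K\log(1/\delta)\leq L\leq n/2$, then $\eta\geq\delta^K$.
\end{Pro}

We first fix the notation for its proof. The pgfs satisfying \eqref{class} form a
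compact set under uniform convergence on the closed unit disc. It is therefore
enough to treat $(\alpha,B)$ in some neighbourhood of each pair $(\alpha_0,B_0)$
with $\alpha_0\in[a,b]$ and $B_0$ satisfying \eqref{class}.
Let $\chi:=(1-\alpha_0)/\alpha_0$. The assumption $\alpha_0>1/3$ says that $\chi<2$,
so we can choose
\[
 \chi/2<x<R_1<R<R_2<\min(1,\chi).
\]
The zeros of $B_0$ are isolated, so we can also arrange that $B_0$ does not vanish at
$-x$, at $-\chi x/(\chi+x)$, or on the circle $|s|=R_1$. Define $m$, $\rho$ and $x_1$ by
\[
 m(s):=\frac{\alpha s}{A_\beta(s)},\qquad m(-x)=-\rho,\qquad
 m(-x_1)=-\frac{\rho}{1+\rho}.
\]
For $\alpha=\beta=\alpha_0$ we have $\rho=x/(\chi-x)>1$ and $x_1=\chi x/(\chi+x)$.
Hence, if the neighbourhood and $\delta_0$ are small, there are constants
$\rho_0>1$ and $M_1$ such that $\rho_0\leq\rho\leq C$, $0<x_1\leq x-c$, and
\[
 |A_\beta(s)|\geq c,\qquad1+|m(s)|\leq M_1\qquad\text{for }|s|\leq R_2,
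\]
while $|B|\geq c$ at $-x$, at $-x_1$ and on $|s|=R_1$. Fix $\sigma\in(0,1/16]$ with
$M_1^\sigma\leq\rho_0^{1/8}$. We use \eqref{window} with
\[
 \ell:=\Big\lceil\frac{2\log(1/\delta)}{\log\rho}\Big\rceil ,
\]
which is at most $L$ if $K$ is large. With $d:=(\alpha-\beta)/\alpha$ we have
\begin{equation}\label{scale}
 \rho^{-\ell/2}\leq\delta\leq|d|\leq C\rho^{-\ell/2}.
\end{equation}

The constants $c,C$ may depend on the quantities fixed so far, but not on $\delta$
or $\ell$. Later we choose an integer $r$, then a small $\tau>0$, and finally
$\kappa_0$ and $\delta_0$. Dependence on $r$ or $\tau$ is always indicated. Since
$\delta_0$ is chosen last, $\ell$ may be assumed as large as we please.

For $|w_j|\leq R_2$, the equation $W_\beta(z)=w$ has the solution $z_\ell=w_\ell$,
$z_j=w_j/A_\beta(w_{j+1})$. Put $\Gamma(w):=W_\alpha(z)$. The coordinates of
$u=\Gamma(w)$ are
\begin{equation}\label{Gamma}
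 u_j=\frac{1-\alpha}{1-\beta}\,w_j(1+dq_j),\qquad\text{where}\quad
 q_\ell=\frac\alpha{1-\alpha},\quad q_j=m(w_{j+1})(1+q_{j+1}).
\end{equation}
Indeed, for $j=\ell$ the formula says that $u_\ell=w_\ell$. If it holds for $j+1$,
then substitution gives
\[
 A_\alpha(u_{j+1})=\frac{1-\alpha}{1-\beta}
   \big(A_\beta(w_{j+1})+d\alpha w_{j+1}(1+q_{j+1})\big),
\]
and multiplying by $z_j$ proves it for $j$. Note that
\begin{equation}\label{growth}
 1+|q_j|\leq M_1(1+|q_{j+1}|).
\end{equation}

By \eqref{window}, $\wt\Phi$ and $\Phi\circ\Gamma$ are close near the origin. The
next lemma extends this to points at which $z$ may lie far outside the unit polydisc.

\begin{Lem}\label{L_cont}
If $|w_j|\leq R$ and $|q_j(w)|\leq\rho^{\ell/4}$ for all $j$, then
\[
 |\wt\Phi(w)-\Phi(\Gamma(w))|\leq2(2^\ell\eta)^c .
\]
\end{Lem}

\proofstart
Divide $\{1,\ldots,\ell\}$ into $J:=\lceil1/\sigma\rceil$ consecutive blocks of length
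at most $\sigma\ell+1$. For $s=(s_1,\ldots,s_J)$, let $w^s$ be obtained by multiplying
the $i$th block of $w$ by $s_i$, and put
$\Delta(s):=\frac12\big(\wt\Phi(w^s)-\Phi(\Gamma(w^s))\big)$. Fix $s_0\in(0,1/2)$ such
that $|m(v)|\leq1/2$ and $s_0\leq|A_\beta(v)|/2$ for $|v|\leq s_0$.

Suppose that, for some $i$,
\[
 |s_1|,\ldots,|s_{i-1}|\leq s_0,\qquad|s_i|\leq R_2/R,\qquad s_{i+1}=\cdots=s_J=1.
\]
Run the recursion \eqref{Gamma} for $w^s$ backwards. Until it reaches block $i$, it
gives $q_j(w)$. By \eqref{growth}, crossing block $i$ multiplies $1+|q_j|$ by at most
$C\rho^{\ell/8}$. In the remaining blocks $|q_j|\leq\max(1,|q_{j+1}|)$. Thus
$|dq_j(w^s)|\leq C\rho^{-\ell/8}$ for all $j$, by \eqref{scale}. So $\Gamma(w^s)$ lies in
the open unit polydisc, $\Delta$ is holomorphic in $s_i$, and $|\Delta|\leq1$.

Let $\Delta_i$ be the supremum of $|\Delta|$ over $|s_1|,\ldots,|s_i|\leq s_0$, with the
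other variables equal to $1$. Lemma \ref{L_complex}(i), applied to $s_i$, gives
$\Delta_{i-1}\leq\Delta_i^{c}$. If $|s_i|\leq s_0$ for all $i$, then $w^s=W_\beta(z)$
with $|z_j|\leq1/2$, so $\Delta_J\leq2^\ell\eta$ by \eqref{window}. As $J$ is a constant,
the lemma follows.
\proofend

We now look for a point, close to $(-x,\ldots,-x)$ in most coordinates, near which
$\Theta$ varies slowly. For $|s|\leq R$ put
\[
 \omega(s):=\min\{|s|,\,R-|s|,\,|B(s)|\},\qquad
 \psi(s):=\frac{|s+x|}{\omega(s)}\in[0,\infty].
\]
The function $\omega$ is at most $1$, it is Lipschitz with constant $\max(1,M)$, and
$\omega(-x)\geq c$. Considering separately a small disc around $-x$ and its complement,
we obtain
\begin{equation}\label{psi1}
 |s+x|\leq\psi(s),\qquad\frac1{\omega(s)}\leq C(1+\psi(s)),\qquad
 |m(s)|\geq\rho e^{-C\psi(s)}.
\end{equation}
(For the last inequality, $\log|m|$ is Lipschitz near $-x$, and elsewhere
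$\rho/|m(s)|\leq C/|s|\leq C\psi(s)$.) Further, if $\omega(s)>0$ and
$|s'-s|\leq c\,\omega(s)$, then
\begin{equation}\label{psi2}
 |s'|<R,\qquad\omega(s')\geq\frac{\omega(s)}2,\qquad
 \psi(s')\leq\psi(s)+C\frac{|s'-s|}{\omega(s)^2}.
\end{equation}

\begin{Lem}\label{L_max}
Let $\tau>0$ be small, $\kappa\leq\kappa_0(\tau)$ and $\ell\geq\ell_0(\tau)$. There is a
point $w^*$ with $|w_j^*|\leq R$ such that, writing $\psi_j:=\psi(w_j^*)$,
\begin{equation}\label{max1}
 \sum_{j=1}^\ell\psi_j\leq C\tau\ell,\qquad|\Theta(w^*)|\geq e^{-\ell},
\end{equation}
and, whenever $|u_j|\leq R$ for all $j$,
\begin{equation}\label{max2}
 |\Theta(u)|\leq|\Theta(w^*)|\exp\Big(\tau\sum_{j=1}^\ell(\psi(u_j)-\psi_j)\Big).
\end{equation}
\end{Lem}

\proofstart
Let $w^*$ maximize the continuous function $|\Theta(u)|\exp(-\tau\sum_j\psi(u_j))$ on
the closed polydisc of radius $R$. By \eqref{crude}, $\Theta(\bone)=p(0)\geq c$. Also
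$N^{-1}\sum_{i<N}\sum_{j=1}^\ell\theta_{i+j}\leq2\kappa\ell$. Jensen's inequality in
\eqref{Phi} gives $\Theta(\frac12\bone)\geq c2^{-C\kappa\ell}$. By Lemma
\ref{L_complex}(ii), there is an $s$ with $|s+x|\leq\tau$ and
\[
 |\Theta(s\bone)|\geq(c2^{-C\kappa\ell})^{C(\tau)}\geq e^{-\tau^2\ell}.
\]
Since $\psi(s)\leq C\tau$, the maximum is at least $e^{-C\tau^2\ell}$. Together with
$|\Theta|\leq1$ this gives \eqref{max1}, and \eqref{max2} expresses the maximality of $w^*$.
\proofend

\noindent{\bf Proof of Proposition \ref{P_sep}.}
We construct a curve $t\mapsto w$ which stays in the unit polydisc for exponentially
large $|t|$, while $\Gamma(w)$ moves at a speed of order one near $t=0$. The $r$th Taylor
coefficient of $\wt\Phi(w)$ is then very small, and that of $\Phi(\Gamma(w))$ is much larger.

\smallskip\noindent{\sl Step 1: two good indices.}
Call an index good if $\sum_{j\in I}\psi_j\leq\sqrt\tau\,|I|$ for every interval
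$I\subset\{1,\ldots,\ell\}$ containing it. The other indices are covered by intervals
violating this inequality, and in a minimal such cover no index is covered more than
twice. By \eqref{max1} there are at most $C\sqrt\tau\,\ell$ of them. So there are good
indices
\[
 k\in[\sigma\ell/2,\sigma\ell],\qquad h\in[(1-\sigma)\ell,\ell-1].
\]
For $i\leq j$ put $\Pi_{i,j}:=\prod_{i<\nu\leq j}m(w_\nu^*)$. For small $\tau$,
\eqref{psi1}, \eqref{max1} and the goodness of $k$ and $h$ give
\begin{align}
 |\Pi_{i,j}|^{-1}&\leq\rho^{-(j-i)}\rho^{\ell/16}
   &&\text{for all }i\leq j,\label{Pi1}\\
 |\Pi_{i,j}|^{-1}&\leq\rho^{-(j-i)/2}
   &&\text{if }i=k\text{ or }j=h-1,\label{Pi2}\\
 \omega(w_j^*)&\geq c/(1+|j-k|)&&\text{for all }j.\label{omega}
\end{align}
Moreover, $|w_j^*+x|\leq(|j-i|+1)\sqrt\tau$ for all $j$, if $i=k$ or $i=h$.

\smallskip\noindent{\sl Step 2: a polydisc on which $\Theta$ is almost constant.}
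Let
\[
 S_0:=\{k-r,\ldots,k-1\},\qquad S:=S_0\cup\{k-r-1,h,h+1\},
\]
and $\epsilon_j:=\ell^{-4}+2t_0\rho^{-|j-k|/2}$. By \eqref{omega}, if $t_0$ is a small
constant and $\ell$ is large, then \eqref{psi2} applies to $s=w_j^*$ whenever
$|s'-s|\leq\epsilon_j$, and
\begin{equation}\label{radii}
 \sum_{j=1}^\ell\epsilon_j\,\omega(w_j^*)^{-2}\leq C .
\end{equation}
Let $U$ be the polydisc given by $|u_j|<R_1$ for $j\in S$ and
$|u_j-w_j^*|<\epsilon_j$ for $j\notin S$. Let $U'$ be given by
$|u_j|\leq(x+R_1)/2$ for $j\in S$ and $|u_j-w_j^*|\leq\epsilon_j/2$ for $j\notin S$.
If $\tau$ is small in terms of $r$, then $w^*\in U'$.

We have $\psi\leq C$ on $|s|=R_1$. By \eqref{psi2}, \eqref{max2} and \eqref{radii},
$|\Theta|\leq e^{Cr\tau}|\Theta(w^*)|$ on the product of the boundary circles of $U$.
By the maximum principle the same holds in $U$. Lemma \ref{L_complex}(iii) gives
\begin{equation}\label{flat}
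 \Big|\frac{\Theta(u)}{\Theta(w^*)}-1\Big|\leq Cr\tau,\qquad u\in U'.
\end{equation}

\smallskip\noindent{\sl Step 3: the curve.}
Let $t$ and $\zeta=(\zeta_j)_{j\in S_0}$ be complex, with $|t|\leq\rho^{\ell/8}$ and
$|\zeta_j|\leq x$. Define $w=w(t,\zeta)$ by
\[
 w_j:=w_j^*\quad(j\notin S),\qquad w_{k-r-1}:=w_{h+1}:=0,\qquad
 w_j:=\zeta_jA_\beta(w_{j+1})\quad(j\in S_0),
\]
and
\begin{equation}\label{steer}
 m(w_h)=\frac t{d\,\Pi_{k,h-1}}-\sum_{i=k+1}^{h-1}\frac1{\Pi_{i,h-1}} .
\end{equation}
Since $h-k\geq7\ell/8$, \eqref{scale} and \eqref{Pi1} give
$|d\,\Pi_{k,h-1}|\geq\rho^{\ell/4}$. So the first term in \eqref{steer} is at most
$\rho^{-\ell/8}$ in modulus. For each fixed $\nu$, the term $i=h-1-\nu$ of the sum
differs from $(-\rho)^{-\nu}$ by an amount tending to $0$ with $\tau$. By the domination
\eqref{Pi2}, the sum is uniformly close to
$\sum_{\nu\geq0}(-\rho)^{-\nu}=\rho/(1+\rho)$ when $\tau$ is small and $\ell$ is large.
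Inverting the M\"obius map $m$, we see that $w_h$ is holomorphic in $t$, and so close to
$-x_1$ that $|w_h|\leq x$ and $|B(w_h)|\geq c$.

All coordinates of $w(t,\zeta)$ thus have modulus at most $R$. Write $[t^r]$ for the
coefficient of $t^r$. Since $|\wt\Phi|\leq1$, Cauchy's estimate gives
\begin{equation}\label{small}
 \big|[t^r]\,\wt\Phi(w(t,\zeta))\big|\leq\rho^{-r\ell/8}.
\end{equation}

\smallskip\noindent{\sl Step 4: the image of the curve.}
Let $u=u(t,\zeta):=\Gamma(w(t,\zeta))$. As $w_{h+1}=0$, we have $q_h=0$ and
$q_{h-1}=m(w_h)$. By \eqref{steer} and backward induction in \eqref{Gamma},
\[
 q_j=\frac t{d\,\Pi_{k,j}}-\sum_{i=k+1}^j\frac1{\Pi_{i,j}},\qquad k\leq j<h.
\]
In particular $q_k=t/d$. By \eqref{Pi1}, the sum is at most $C\rho^{\ell/16}$ in modulus.
For $j\geq h$ and for $j\leq k-r-2$ we have $|q_j|\leq CM_1^{\sigma\ell}\leq C\rho^{\ell/8}$,
by \eqref{growth} and because $q_{k-r-2}=0$. For the remaining indices,
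$|q_j|\leq M_1^{r+1}(1+|t/d|)$.

Consequently Lemma \ref{L_cont} applies to $w(t,\zeta)$ when $|t|\leq\delta$. Cauchy's
estimate on this disc and \eqref{small} give
\begin{equation}\label{upper}
 \big|[t^r]\,\Phi(u(t,\zeta))\big|\leq\rho^{-r\ell/8}+2\delta^{-r}(2^\ell\eta)^c .
\end{equation}

Now let $|t|\leq t_0$. For $j\notin S$, the bounds above, \eqref{scale}, \eqref{Gamma}
and \eqref{Pi2} give
\[
 |u_j-w_j^*|\leq C\rho^{-3\ell/8}+t_0\rho^{-|j-k|/2}\leq\epsilon_j/2 .
\]
The other coordinates are
\[
 u_{k-r-1}=u_{h+1}=0,\qquad u_h=\frac{1-\alpha}{1-\beta}w_h,\qquad
 u_j=\zeta_jA_\alpha(u_{j+1})\quad(j\in S_0).
\]
Hence $u(t,\zeta)\in U'$. Only the coordinates in $S_0$ depend on $\zeta$, again because
$q_{k-r-2}=0$. Put
\[
 H(t):=\prod_{j\notin S_0}B(u_j).
\]
For $j\notin S$, \eqref{psi1} and \eqref{psi2} give
$|B(u_j)|\geq\omega(w_j^*)/2\geq ce^{-\psi_j}$. The three other factors have modulus at
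least $c$. Using \eqref{max1}, \eqref{radii} and $|B'|\leq M$, we obtain
\begin{equation}\label{H}
 |\Theta(w^*)H(0)|\geq e^{-C_1\ell},\qquad
 \Big|\frac{H(t)}{H(0)}\Big|
  \leq C\prod_{j\notin S}\Big(1+\frac{2M\epsilon_j}{\omega(w_j^*)}\Big)\leq C,
\end{equation}
where $C_1$ depends neither on $r$ nor on $\tau$.

\smallskip\noindent{\sl Step 5: a lower bound for the coefficient.}
We have $u_k=\frac{1-\alpha}{1-\beta}w_k^*(1+t)$, with $w_k^*$ close to $-x$. So
$A_\alpha(u_k)=D(1+Vt)$, where $|D|$ and $|V|$ lie in $[c,C]$. Let $X$ be the
uncontaminated process with parameters $(\alpha,B)$, and $\mathbf X=(X_1,\ldots,X_r)$.
We apply \eqref{pgf} to $\prod_{j\in S_0}B(u_j)$. With \eqref{flat}, this gives
\begin{equation}\label{expand}
 \Phi(u(t,\zeta))=\Theta(w^*)H(t)
  \Big(\EE\big[\zeta^{\mathbf X}D^{X_r}(1+Vt)^{X_r}\big]+\mathcal E(t,\zeta)\Big)
\end{equation}
for $|t|\leq t_0$, where $\mathcal E$ is holomorphic and $|\mathcal E|\leq Cr\tau$.

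For $0\leq i\leq r$ let $y^{(i)}:=(0,\ldots,0,y_*,2y_*,\ldots,iy_*)\in\ZZ_+^r$. By
\eqref{class} and \eqref{atom}, $\pi_i:=\PP(\mathbf X=y^{(i)})\geq c(r)>0$. Apply to
\eqref{expand} the linear functional
\[
 \mathcal L:=\sum_{i=0}^r\binom ri\frac{(-1)^{r-i}}{\pi_iD^{iy_*}}\,
   \big[t^r\zeta^{y^{(i)}}\big].
\]
The main term contributes
\[
 \Theta(w^*)\,[t^r]\Big(H(t)\big((1+Vt)^{y_*}-1\big)^r\Big)
   =\Theta(w^*)H(0)(y_*V)^r .
\]
By Cauchy's estimates and \eqref{H}, the contribution of $\mathcal E$ is at most
$C(r)\tau|\Theta(w^*)H(0)|$ in modulus. If $\tau$ is small in terms of $r$, the main term
dominates. Another application of Cauchy's estimate in $\zeta$ shows that
\[
 \sup_\zeta\big|[t^r]\,\Phi(u(t,\zeta))\big|\geq c(r)e^{-C_1\ell}.
\]
Comparing this with \eqref{upper}, we arrive at
\[
 c(r)e^{-C_1\ell}\leq\rho^{-r\ell/8}+2\delta^{-r}(2^\ell\eta)^c .
\]
Choose $r$ with $\rho_0^{r/8}\geq e^{C_1+1}$, and then $\tau$, $\kappa_0$ and $\delta_0$ as
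required above. For large $\ell$ the first term on the right is at most half of the left
side. Since $\ell\leq C\log(1/\delta)$, it follows that $\eta\geq\delta^K$ for a constant $K$.
\proofend

\noindent{\bf Proof of Theorem \ref{T_above}.}
Decrease $\kappa_0$ so that \eqref{crude} gives $\delta\leq C\eta$ whenever
$\delta>\delta_0$. Let $L=\lceil\log n\rceil$. If $K\log(1/\delta)>L$, then
$\delta<n^{-1/K}$. In the remaining case Proposition \ref{P_sep} applies. So any two
admissible triples satisfy
\[
 \delta\leq C\eta+n^{-1/K}+\eta^{1/K}.
\]
By \eqref{eta} and Jensen's inequality, the theorem holds with any $\gamma<1/(2K)$.
\proofend

\subsection{Zeros of the innovation generating function, a criterion for consistency}

The absence of zeros cannot be dropped from Theorem \ref{T_below}.

\begin{Pro}\label{P_zero}
Let $\cB=\{B\}$, where $B$ has a zero $s_*$ of order $\nu$ with $|s_*|<1$. For any
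$0<a<b<1$ there is a $\kappa_0>0$ such that $\RI(\kappa)\leq Cn^{-1/(2\nu)}$ for
$\kappa\leq\kappa_0$.
\end{Pro}

\proofstart
Take $L=\ell=2$ in \eqref{window}. Fix $z_2\in(0,1)$ close to $1$, and let
$z_1=s_*/A_\beta(z_2)$, so that $|z_1|\leq1-c$. Then $\wt\Phi(W_\beta(z))=0$, and hence
$|\Phi(w)|\leq C\eta$ for
\[
 w=W_\alpha(z)=\big(s_*A_\alpha(z_2)/A_\beta(z_2),\,z_2\big).
\]
For small $\kappa$ we have $|\Theta(w)|\geq p(0)-C\kappa\geq c$, and $B(z_2)\geq p_0$. By the
choice of $z_2$, the point $w_1$ lies in a neighbourhood of $s_*$ where
$|B(s)|\geq c|s-s_*|^\nu$. Since $s_*\ne0$, we have $|w_1-s_*|\geq c\delta$. Thus
$\delta^\nu\leq C\eta$, and \eqref{eta} completes the proof.
\proofend

Theorems \ref{T_below}(i) and \ref{T_above} and Proposition \ref{P_zero} together give
the following criterion.

\begin{Cor}\label{C_main}
Let $\cB=\{B\}$, where $0<B(0)<1$, and $B$ is holomorphic near the closed unit disc with
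no zero on the unit circle. For $\alpha_0\in(0,1)$ the following are equivalent:
\begin{enumerate}
\item[\upshape(i)] there are $a<\alpha_0<b$ and $\kappa>0$ such that $\RI(\kappa)\to0$ as
 $n\to\infty$;
\item[\upshape(ii)] $\alpha_0>1/3$, or $B$ has a zero in the open unit disc.
\end{enumerate}
For Poisson, geometric and negative binomial innovations, {\upshape(i)} holds if and only
if $\alpha_0>1/3$.
\end{Cor}

\begin{Rem}
We have not determined the best exponent $\gamma$ or the largest level $\kappa_0$ in
Theorem \ref{T_above}, and we make no claim about the cost of computing the estimator.
For intervals $[1/3,b]$ we exclude polynomial rates, but not consistency. The priors in
Theorem \ref{T_below} use outliers of unbounded size, so that theorem does not apply when
a bound on the individual sizes is imposed as well.
\proofend
\end{Rem}

\section{Appendix}\label{S_app}

\begin{LemA}\label{L_var}
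In both contamination models, every admissible triple satisfies
$\EE\|\widehat p-p\|_\infty^2\leq CL^3/n$.
\end{LemA}

\proofstart
We use the Efron--Stein inequality in the form given by Steele \cite{Ste}. If $T$ is a
square integrable function of $n$ independent random elements, and $T^{(k)}$ is obtained by
replacing the $k$th of them by an independent copy, then
$\var T\leq\frac12\sum_k\EE(T-T^{(k)})^2$.

Realize the sample as a function of $n$ independent cohorts. The $k$th consists of the
individuals arriving at time $k$, together with their independent geometric lifetimes.
Replacing it changes at most $T_k$ consecutive observations, where $T_k$ is the longest
lifetime in the two copies. Bounding a maximum of squares by their sum gives
$\EE T_k^2\leq C(M+\theta_k)$. For fixed $\ell\leq L$, the vector
$(\widehat p(y))_{y\in\ZZ_+^{\ell+1}}$ changes by at most $2(T_k+L)/N$ in Euclidean norm.
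Therefore
\[
 \sum_{y\in\ZZ_+^{\ell+1}}\var\widehat p(y)
  \leq\frac2{N^2}\sum_{k=1}^n\EE(T_k+L)^2\leq\frac{CL^2}n .
\]
Now sum over $\ell=0,\ldots,L$.
\proofend

\begin{LemA}\label{L_complex}
\begin{enumerate}
\item[\upshape(i)] Let $0<r_0<r_1<r_2$, and let $f$ be holomorphic with $|f|\leq1$ on
 $|s|<r_2$. Then
 \[
  \max_{|s|\leq r_1}|f(s)|\leq\Big(\max_{|s|\leq r_0}|f(s)|\Big)^{\log(r_2/r_1)/\log(r_2/r_0)}.
 \]
\item[\upshape(ii)] Let $D$ be a closed disc of positive radius inside the open unit disc.
 There is a constant $C(D)$ such that $\max_D|f|\geq|f(1/2)|^{C(D)}$ for all holomorphic
 $f$ bounded by $1$ on the unit disc.
\item[\upshape(iii)] Let $U$ be a product of open discs, and $U'$ a product of concentric
 closed discs whose radii are at most $\vartheta<1$ times as large. Suppose that $f$ is
 holomorphic on $U$, $|f|\leq e^\epsilon$ with $0<\epsilon\leq1$, and $f(w)=1$ for some
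 $w\in U'$. Then $|f-1|\leq C(\vartheta)\epsilon$ on $U'$, with a constant independent of
 the dimension.
\end{enumerate}
\end{LemA}

\proofstart
Part (i) is Hadamard's three circles theorem. Part (ii) follows from it after an
automorphism of the unit disc sending the centre of $D$ to $0$.

In (iii) we may assume that $U$ is the unit polydisc. Let $u\in U'$. The pseudohyperbolic
distance of $u_j$ and $w_j$ is at most $\vartheta_1:=2\vartheta/(1+\vartheta^2)<1$. So there
is a holomorphic map from the unit disc into $U$ sending $0$ to $w$ and $\vartheta_1$ to $u$.
The Schwarz--Pick lemma for its composition with $e^{-\epsilon}f$ gives
\[
 e^{-\epsilon}|f(u)-1|\leq\vartheta_1|1-e^{-2\epsilon}f(u)|
  \leq2\epsilon+\vartheta_1e^{-\epsilon}|f(u)-1|,
\]
and the claim follows.
\proofend

\end{document}
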